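# Single Proxy Control with an Invalid Proxy: Identification under Finite-Rank Violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single proxy control corrects for hidden confounding with one negative control outcome, provided that this proxy is independent of treatment given the treatment-free potential outcome. Park, Richardson and Tchetgen Tchetgen (2024) note that the condition can fail when the proxy is used to assign treatment, and they propose a sensitivity analysis. We show that the violation can itself be identified from the outcomes of treated units. We let the proxy, possibly multivariate, both drive treatment and modify its effect. The model requires that the treatment odds, multiplied by a vector of conditional moments of the treated outcome, be a sum of $r$ products of an unknown function of the proxy and an unknown function of the treatment-free outcome. Suppose that the proxy is strongly complete of order $2r$, that the potential outcomes are sufficiently dependent, and that a weighted completeness condition holds. Then $r$, the treatment mechanism and the effect of treatment on the treated are identified. For every $r$, order $2r-1$ is insufficient, even when the effect is constant. For $r=1$ and a proxy that is complete of order two, it suffices that the mean treated outcome vary with the proxy. We give an estimator that is consistent for known rank and bounded factors without smoothness conditions, and a second that is root-$N$ normal under bridge-function and rate conditions.

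## 1 Introduction

Observational comparisons are biased when treatment depends on prognostic factors that were not recorded. A negative control outcome (NCO), such as a pre-treatment measurement of the outcome, carries information about these factors and can be used to remove the bias. Proximal causal inference does so with two proxies (Miao, Geng and Tchetgen Tchetgen, 2018). The control outcome calibration approach (COCA) of Tchetgen Tchetgen (2014) needs only one. Park, Richardson and Tchetgen Tchetgen (2024), hereafter PRT, showed that COCA identifies the effect of treatment on the treated (ETT) nonparametrically.

COCA rests on an exclusion restriction: given the treatment-free potential outcome, the proxy must be unrelated to treatment. This is the shadow variable condition of the missing data literature (D'Haultfœuille, 2010; Li, Miao and Tchetgen Tchetgen, 2023). Yet a good predictor of the outcome is often exactly what a physician or a policy maker consults when assigning treatment. PRT regard the restriction as untestable. They suggest varying a hypothetical violation, or comparing against another proxy known to be valid. Other single-proxy methods also exclude a direct relation between the proxy and the treatment or the outcome. They obtain identification from a deterministic outcome (Xu and Gretton, 2023) or a known error mechanism (Vollmer, Pfister and Weichwald, 2026), or they provide bounds (Ghassami et al., 2023).

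Exclusion restrictions have been avoided elsewhere by using extra data or parametric structure. Hirano et al. (2001) identify an additive selection model with a refreshment sample. Closest to our work, Liu et al. (2023) identify the ETT with an invalid instrument. They assume an effect that does not vary with the instrument, a homogeneous log-linear selection odds ratio, and a heteroscedastic normal or location-scale outcome model; see also Lewbel (2012). Wu and Mao (2025) identify the joint law of categorical potential outcomes when the transition from the untreated to the treated outcome is shared by several randomized trials. Our simplest model combines a homogeneous odds ratio with a shared transition and leaves both unspecified. Our general model requires neither.

In this paper, we measure the invalidity of a proxy by the rank $r$ of its joint influence on treatment assignment and treatment response. Our main result is that a violation of any finite rank can be identified, together with the ETT, under three conditions: strong completeness of order $2r$, sufficient dependence between the potential outcomes, and a weighted form of ordinary completeness. No coordinate or function of the proxy has to be valid, and $r$ need not be known. We prove that the order $2r$ cannot be lowered. We then obtain weaker conditions at rank one, construct two estimators, and give a numerical illustration. Proofs are in the Supplementary Material.

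## 2 Notation and Brief Review of Single Proxy Control

We observe $O=(Y,A,W)$, where $Y$ is a real outcome, $A$ is a binary treatment and $W$ is a candidate proxy with values in a Euclidean space. Measured covariates are suppressed; the identification results apply within their strata. Let $Y^0$ and $Y^1$ be integrable potential outcomes. The ETT is $\psi^*=E(Y^1-Y^0\mid A=1)$.

**Assumption 1.** (i) $Y=Y^A$. (ii) $0<\Pr(A=1\mid W)<1$ almost surely. (iii) The law of $(W,Y^0)$ given $A=1$ is absolutely continuous with respect to its law given $A=0$.

Let $P_0$ be the law of $(W,Y)$ given $A=0$, with expectation $E_0$. For a $P_0$-integrable function $a$, write
$$Ta(W)=E_0\{a(Y)\mid W\}.$$
The operator $T$ acts entrywise on vectors and matrices. Equality, integrability and linear independence of functions of $(w,y)$ are understood with respect to $P_0$.

Define the treatment odds
$$\omega^*(w,y)=\frac{\Pr(A=1\mid W=w,Y^0=y)}{\Pr(A=0\mid W=w,Y^0=y)}.$$
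Assumption 1 gives, whenever either side exists,
$$E\{A\,h(W,Y^0)\}=E\{(1-A)\,\omega^*(W,Y)\,h(W,Y)\}. \tag{1}$$
In particular,
$$\psi^*=\frac{E\{AY-(1-A)\,Y\omega^*(W,Y)\}}{\Pr(A=1)}. \tag{2}$$

PRT assume $W\perp\!\!\!\perp A\mid Y^0$, so that $\omega^*$ depends on $y$ alone. It then solves $T\omega^*=\Pr(A=1\mid W)/\Pr(A=0\mid W)$, and it is identified if $T$ is injective. This injectivity is the usual completeness condition. Their sensitivity analysis uses a parametric case of the model
$$\omega^*(w,y)=\beta(w)\,g(y), \tag{3}$$
with $\beta$ fixed by the analyst. Their equation cannot determine $\beta$, because every positive integrable $g$ reproduces the observed odds of treatment for a suitable $\beta$. However, the equation makes no use of the treated outcomes.

## 3 Identification of the Effect of Treatment on the Treated

### 3.1 A Finite-Rank Model for an Invalid Proxy

Fix a vector of functions $L(y)=\{1,\ell_2(y),\ldots,\ell_J(y)\}^\top$, such as powers of $y$, with $E\|L(Y^1)\|<\infty$. Let
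$$G^*(w,y)=\omega^*(w,y)\,E\{L(Y^1)\mid W=w,Y^0=y,A=1\}.$$
The first entry of $G^*$ is $\omega^*$. The other entries also record how the treated respond. We replace the exclusion restriction by the following condition.

**Assumption 2.** For some finite $r\ge1$,
$$G^*(w,y)=M^*(y)\,\beta^*(w),$$
where $M^*$ is a $J\times r$ matrix of integrable functions and $\beta^*$ is a vector of $r$ linearly independent measurable functions.

Both factors are unknown. Three cases indicate the scope of the assumption.

- The causal graph in Figure 2 of PRT implies $W\perp\!\!\!\perp(A,Y^1)\mid Y^0$. This gives $r=1$ with constant $\beta^*$.
- Suppose that (3) holds and that $W$ does not modify the effect in the treated given $Y^0$. This gives $r=1$ with $L=(1,y)^\top$. It covers a valid proxy (constant $\beta$), no unmeasured confounding (constant $g$), and selection on both $W$ and $Y^0$.
- If the odds are a sum of $r_1$ products and the conditional mean of $L(Y^1)$ is a sum of $r_2$ products, then $G^*$ is a sum of at most $r_1r_2$ products. The proxy may then interact with $Y^0$ in treatment assignment and also modify the effect.

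We do not assume that $W$ is unaffected by treatment. On the other hand, Assumption 2 restricts effect modification by $W$, which the formal results of PRT do not.

**Result 1.** *Under Assumption 1, $G=G^*$ solves*
$$E_0\{G(W,Y)\mid W\}=R(W),\qquad R(W)=\frac{E\{A\,L(Y)\mid W\}}{\Pr(A=0\mid W)}. \tag{4}$$

The first row of (4) is the equation of PRT, with odds that may depend on $w$. Let $\mathcal G_r$ be the set of all functions $M(y)\beta(w)$, where $M$ is an integrable $J\times r$ matrix and $\beta$ is a measurable $r$-vector. These sets increase with $r$. On $\mathcal G_r$, equation (4) reads $(TM)\beta=R$, which is bilinear in the unknown functions.

### 3.2 Completeness of Higher Order

Ordinary completeness rules out linear relations among the regressions $Ta$. For a bilinear equation we need to rule out polynomial relations.

**Definition 1.** The proxy is *complete of order $n$* if
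$$P_0\big[F\{Ta_1(W),\ldots,Ta_m(W)\}\neq0\big]>0$$
for all linearly independent integrable functions $a_1,\ldots,a_m$ and every nonzero homogeneous polynomial $F$ of degree $n$. It is *strongly complete of order $n$* if this probability always equals one.

Completeness of order one is the usual condition. Either property at order $n$ implies the same property at lower orders, as one sees by multiplying $F$ by a power of one variable. Both concern only the observed law of the untreated. They are versions of the symmetric completeness studied by Halmos (1946) and Mandelbaum and Rüschendorf (1987). The standard argument for exponential families supplies examples.

**Result 2.** *Suppose that $P_0(dy\mid W)\propto\exp\{t(W)^\top\theta(y)\}\,\mu(dy)$, where $\mu$ is $\sigma$-finite on a Borel set $\mathcal Y$, $\theta$ is Borel, and $t(W)$ has a Lebesgue density on $\mathbb R^d$. If $\theta(y_1)+\cdots+\theta(y_n)$ determines $(y_1,\ldots,y_n)\in\mathcal Y^n$ up to order, then $W$ is strongly complete of order $n$.*

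Power sums determine a multiset, so Result 2 applies to $\theta(y)=(y,\ldots,y^n)^\top$. For instance, order two holds for a normal outcome regression whose mean and variance, as functions of $W$, have a joint density.

For a discrete outcome, a scalar proxy can be enough. Suppose that $W\mid(Y=y,A=0)\sim N(\nu_y,1)$ and that the means $\nu_y$ are linearly independent over the rationals. Then $W$ is strongly complete of every order.

### 3.3 Identification via Higher-Order Completeness

For a vector $g(y)$ of functions, let $\dim g$ denote the dimension of the linear span of its entries.

**Assumption 3.** With $r$ as in Assumption 2:

(i) (*Higher-order completeness*) $W$ is strongly complete of order $2r$.

(ii) (*Dependence*) $\dim(M^*c)\ge2r^2+r$ for every nonzero $c\in\mathbb R^r$.

(iii) (*Weighted completeness*) If $a$ is an integrable $r$-vector and $E_0\{\beta^*(W)^\top a(Y)\mid W\}=0$, then $\beta^*(W)^\top a(Y)=0$.

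Condition (ii) says that the treated outcome retains enough information about the treatment-free outcome. It requires both $J$ and the number of values of $Y^0$ to be at least $2r^2+r$. Condition (iii) reduces to ordinary completeness when $r=1$. Section A verifies all three conditions for every $r$, with a continuous outcome and also with a scalar proxy. We can now state the main result.

**Result 3.** *Suppose that Assumptions 1, 2, 3(i) and 3(ii) hold.*

*(a) If $M\beta\in\mathcal G_r$ solves (4), then $\beta^*=B\beta$ for an invertible constant matrix $B$. Hence $r$ is the smallest rank at which (4) has a solution, and the span of the entries of $\beta^*$ is identified.*

*(b) $G^*$ is the only solution of (4) in $\mathcal G_r$ if and only if Assumption 3(iii) holds. In that case $\omega^*$ is identified, and $\psi^*$ is identified by (2).*

*(c) Suppose that Assumption 3(iii) holds and that, for every bounded measurable $\ell$, the function $\omega^*(w,y)E\{\ell(Y^1)\mid W=w,Y^0=y,A=1\}$ has the form $\beta^*(w)^\top a_\ell(y)$ with $a_\ell$ integrable. Then the joint law of $(W,Y^0,Y^1)$ among the treated is identified.*

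In words, one solves (4) at the smallest possible rank and reads the treatment odds from the first entry. Two causal models that satisfy Assumptions 1–3 with the same $L$, and that generate the same observed law, have the same rank and the same ETT.

Within this model, the exclusion restriction of PRT holds exactly when the identified $\omega^*$ is free of $w$. Likewise, $Y^0\perp\!\!\!\perp A\mid W$ holds exactly when it is free of $y$. Both assumptions thus become properties of the observed law.

The proof shows where the order $2r$ comes from. Two solutions of rank $r$ make the $2r$ columns of $TM^*$ and $TM$ linearly dependent at almost every $w$. Higher-order completeness turns the vanishing of the corresponding determinants into a polynomial identity. The theory of locally linearly dependent operators (Brešar and Šemrl, 1999; de Seguins Pazzis, 2013) then shows that the two solutions differ, at almost every $w$, by a vector of dimension less than $2r$. Condition (ii) allows this only if they depend on the proxy through the same functions.

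The next result shows that this order is required.

**Result 4.** *For every $r\ge1$, there are two laws of $(W,A,Y^0,Y^1)$ with the same observed law and the following properties. Both have bounded odds and satisfy Assumptions 1, 2, 3(ii) and 3(iii), with rank $r$ and the same $L$. The proxy is strongly complete of order $2r-1$. Under one law $Y^1=Y^0+1$, and under the other $Y^1=Y^0$.*

At order $2r-1$, therefore, the data may fail to distinguish a constant effect from no effect.

### 3.4 Identification at Rank One

At rank one, Assumption 3 can be replaced by weaker conditions that involve only the observed law.

**Result 5.** *Suppose that Assumptions 1 and 2 hold with $r=1$, and that $W$ is complete of order two.*

*(a) If $E\{L(Y)\mid W,A=1\}$ is not constant, then $G^*$ is the only solution of (4) in $\mathcal G_1$, and $\psi^*$ is identified in the rank-one model.*

*(b) If it is constant, and $Y$ is bounded and nonconstant under $P_0$, then $\psi^*$ is not identified in that model.*

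With $L=(1,y)^\top$, part (a) asks only that the proxy predict the mean outcome among the treated. In the second case of Section 3.1, the sensitivity function $\beta$ in (3) is then identified up to scale.

For a binary outcome the solution is explicit. Let $m_a(w)=\Pr(Y=1\mid W=w,A=a)$. Completeness of order two means that $m_0(W)$ is not concentrated on two points. At rank one, the odds ratio $\alpha=\omega^*(w,1)/\omega^*(w,0)$ is free of $w$; suppose that it lies in $(0,\infty)$. The probabilities $q_y=\Pr(Y^1=1\mid W=w,Y^0=y,A=1)$ are also free of $w$. Equation (4) gives
$$m_1=\frac{q_0(1-m_0)+\alpha q_1m_0}{1-m_0+\alpha m_0}. \tag{5}$$
When $\alpha=1$, this is the linear relation of Wu and Mao (2025). When $q_0\ne q_1$, unmeasured confounding appears as curvature in the graph of $m_1$ against $m_0$.

Evaluate $m_0$ and $m_1$ at three proxy values with distinct $m_0$, and regard the results as columns. If $q_0\neq q_1$, then
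$$\alpha=1-\frac{\det(1,m_0,m_1)}{\det(1,m_0,m_0m_1)},\qquad
\psi^*=E\left\{Y-\frac{\alpha\,m_0(W)}{1-m_0(W)+\alpha\,m_0(W)}\,\Big|\,A=1\right\}, \tag{6}$$
where the product $m_0m_1$ is taken entrywise.

## 4 Estimation of the Effect of Treatment on the Treated

We observe $N$ independent copies of $O$, with empirical mean $\mathbb P_N$. In this section $r$ is known.

### 4.1 A Consistent Estimator

Let $\mathcal P_N$ and $\mathcal Q_N$ be nested sequences of finite Borel partitions of the ranges of $W$ and $Y$. Suppose that they generate the Borel $\sigma$-fields and that $|\mathcal P_N||\mathcal Q_N|/N\to0$.

Consider all $G=M\beta$ whose factors are constant on the cells and have entries in $[-C,C]$. Let $\widetilde G$ be a measurable minimizer over this class of
$$\sum_{S\in\mathcal P_N}\Big\|\mathbb P_N\big[1_S(W)\{A\,L(Y)-(1-A)G(W,Y)\}\big]\Big\|,$$
and set $\widetilde\psi=\mathbb P_N\{AY-(1-A)Y\widetilde G_1(W,Y)\}/\mathbb P_NA$.

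**Result 6.** *Suppose that Assumptions 1–3, or the conditions of Result 5(a), hold. Suppose also that the entries of $M^*$ and $\beta^*$ lie in $[-C,C]$, that $Y$ and $A\,L(Y)$ have finite second moments, and that $P_0$ is absolutely continuous with respect to the product of its marginals. Then $\widetilde\psi\to\psi^*$ in probability.*

No smoothness condition or bound on ill-posedness is used.

### 4.2 A Multiply Robust Estimator

For inference we extend the COCA bridge function. Let $e_1$ be the first coordinate vector of $\mathbb R^J$. Call a $J$-vector $b^*(W)$ a *bridge function* if the residual $\rho=Ye_1-b^*(W)$ satisfies
$$E_0\{\rho\,\beta^*(W)^\top\mid Y\}=0,\qquad E_0\{M^*(Y)^\top\rho\mid W\}=0. \tag{7}$$
For $J=1$ and $\beta^*=1$, the first equation is the bridge equation of PRT. The second protects against error in the estimated violation $\beta$. Define
$$\zeta(O;M,\beta,b)=A\{Y-b(W)^\top L(Y)\}-(1-A)\{Ye_1-b(W)\}^\top M(Y)\beta(W).$$

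**Result 7.** *Suppose that Assumptions 1 and 2 hold and that $Y$, $L(Y)$, $M^*$ and $\beta^*$ are bounded.*

*(a) If a bounded bridge function exists, then for all bounded $M$, $\beta$ and $b$,*
$$E\{\zeta(O;M,\beta,b)-A\psi^*\}=E\Big[(1-A)\big\{(b-b^*)^\top(M\beta-G^*)-\rho^\top(M-M^*)(\beta-\beta^*)\big\}\Big]. \tag{8}$$

*(b) Suppose that Assumption 3, or the conditions of Result 5(a), hold. If $Y$ takes finitely many values under $P_0$ and the smallest singular value of $TM^*(W)$ is bounded away from zero, then a bounded bridge function exists.*

By (8), the estimating function is unbiased whenever two of its three nuisance functions are correct. For a continuous outcome, existence of a bridge function is an additional assumption, as it is in PRT.

We use cross-fitting (Chernozhukov et al., 2018) with a fixed number of folds of nearly equal size. Let $\widehat\zeta_i$ be $\zeta(O_i;\widehat M,\widehat\beta,\widehat b)$, with the nuisance functions fitted outside the fold of unit $i$. Set $\widehat\psi=\sum_i\widehat\zeta_i/\sum_iA_i$.

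**Result 8.** *Suppose that the conditions of Result 7(a) hold and that the fitted functions are uniformly bounded. In each fold, suppose that the $L_2(P_0)$ distances of $\widehat M,\widehat\beta,\widehat b$ from $M^*,\beta^*,b^*$ are $o_P(1)$, and that the product of any two of these three distances is $o_P(N^{-1/2})$. Then*
$$\sqrt N(\widehat\psi-\psi^*)\xrightarrow{D}N(0,\sigma^2),\qquad 
\sigma^2=\frac{\operatorname{Var}\{\zeta(O;M^*,\beta^*,b^*)-A\psi^*\}}{\Pr(A=1)^2},$$
*and $\mathbb P_N\{(\widehat\zeta-A\widehat\psi)^2\}/(\mathbb P_NA)^2$ is consistent for $\sigma^2$.*

## 5 Numerical Illustration: A Balanced but Invalid Proxy

Consider a hypothetical population with a binary outcome and $\Pr(A=1)=1/2$. The proxy has three levels and is uniformly distributed in both arms.

| | $W=1$ | $W=2$ | $W=3$ |
|---|---|---|---|
| Risk in the untreated, $m_0$ | 0.10 | 0.25 | 0.50 |
| Risk in the treated, $m_1$ | 0.20 | 0.40 | 0.60 |
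| Treatment-free risk in the treated (unobserved) | 0.25 | 0.50 | 0.75 |

These values arise from $\omega^*(w,y)=3^y/\{1+2m_0(w)\}$, $q_0=0$ and $q_1=0.8$. Treatment prevents one fifth of the events in the treated and causes none, so the ETT is $-0.1$.

The proxy is independent of treatment, so the usual NCO check finds no confounding. The crude comparison, adjustment for $W$ and COCA all return $7/60\approx0.117$, which has the wrong sign. The determinants in (6) are $-0.02$ and $0.01$. They give $\alpha=3$ and $\psi^*=-0.1$.

## 6 Discussion and Possible Extensions

Under Assumptions 1–3, a proxy identifies the ETT even when it drives treatment and modifies its effect. The additional information comes from the treated outcomes. This separates COCA from the shadow variable problem, in which nonrespondents supply no outcome at all.

The assumptions remain substantive. For any integrable $a$, adding $e_1\{a(y)-Ta(w)\}\beta_1^*(w)$ to $G^*$ gives a solution of (4) in $\mathcal G_{r+1}$. Its extra column has dimension one, and it is Assumption 3(ii) that excludes such alternatives. An upper bound on the rank is therefore not enough by itself. Moreover, even ordinary completeness generally cannot be tested with nontrivial power (Canay, Santos and Shaikh, 2013).

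Several questions are left open. The order $2r$ is sharp, but we do not claim that the bound $2r^2+r$ is; at rank one, Result 5 needs only dimension two. Result 8 assumes convergence rates for the nuisance estimators, and we have not derived such rates or an efficiency bound. Selecting $r$ from data and constructing confidence intervals under weak identification also deserve study.

---

# Supplementary Material

## A Details of the Main Paper

We verify that Assumptions 1–3 can hold for every $r$. A law $P_0$ and a nonnegative integrable $\omega^*$ define a law of $(A,W,Y^0)$: assign the measure $\kappa P_0$ to $A=0$ and $\kappa\omega^*P_0$ to $A=1$, where $\kappa=(1+E_0\omega^*)^{-1}$.

Let $Y^0$ be bounded and nonnegative. Let $Y^1=Y^0+\epsilon$, with $\epsilon$ bounded and independent of $(W,A,Y^0)$. Take
$$J=2r^2+r,\qquad L(y)=(1,y,\ldots,y^{J-1})^\top,\qquad \omega^*(w,y)=\sum_{j=1}^r\beta_j^*(w)y^{j-1}.$$
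The entries of $q(y)=E\{L(y+\epsilon)\}$ form a basis of the polynomials of degree less than $J$, and $M^*(y)c=q(y)\sum_jc_jy^{j-1}$. For $c\neq0$, the last factor has at most $r-1$ zeros. Hence Assumption 3(ii) holds if the support of $Y$ under $P_0$ has at least $J+r-1$ points.

*Continuous outcome.* Let $W=(W_1,W_2)$, where $W_1$ has a density on $\mathbb R^{2r}$. Let $P_0(dy\mid W)\propto\exp(\sum_{j\le2r}W_{1j}y^j)\,dy$ on $[0,1]$. Result 2 gives Assumption 3(i). Let the $\beta_j^*$ be any positive bounded functions of $W$ for which $E_0(\beta^*\beta^{*\top}\mid W_1)$ is almost surely nonsingular. Since $Ta$ depends only on $W_1$, the equation $\beta^{*\top}Ta=0$ implies $(Ta)^\top E_0(\beta^*\beta^{*\top}\mid W_1)\,Ta=0$. Thus $Ta=0$ and $a=0$, which gives Assumption 3(iii).

*Scalar proxy.* Let $Y$ take finitely many values under $P_0$, at least $J+r-1$ of them. Use the normal proxy of Section 3.2 and $\beta_j^*(w)=w^{2j-2}$. Result 2 gives Assumption 3(i). Assumption 3(iii) holds because the functions $w^{2j-2}e^{\nu_yw}$ are linearly independent.

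## B Proof

### B.1 Proof of Result 1

For bounded $h$, consistency, iterated expectations and (1) give
$$E\{h(W)A\,L(Y)\}=E\big[h(W)A\,E\{L(Y^1)\mid W,Y^0,A=1\}\big]=E\{h(W)(1-A)G^*(W,Y)\}.$$
Conditioning on $W$ yields (4). ∎

### B.2 Proof of Result 2

Write $F(x)=\sum F_{i_1\cdots i_n}x_{i_1}\cdots x_{i_n}$ with a symmetric array of coefficients, and put
$$h(y_1,\ldots,y_n)=\sum F_{i_1\cdots i_n}a_{i_1}(y_1)\cdots a_{i_n}(y_n). \tag{9}$$
The law of $Y$ under $P_0$ has the same null sets as $\mu$. Tensor products of linearly independent functions are linearly independent, so the symmetric function $h$ is not $\mu^n$-almost everywhere zero.

Let $S=\sum_i\theta(y_i)$. Then $F(Ta_1,\ldots,Ta_m)$ is a positive multiple of $\varphi\{t(W)\}$, where
$$\varphi(t)=\int e^{t^\top S}h\,d\mu^n.$$
The set $D$ on which this integral converges absolutely is convex and contains $t(W)$ almost surely. It therefore has nonempty interior and a Lebesgue-null boundary. The function $\varphi$ is analytic on the interior.

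The map $S$ is injective and Borel on ordered tuples, so it has a Borel inverse on its image. Thus $h$ is a Borel function of $S$. For an interior point $t_0$ of $D$, the image under $S$ of the finite signed measure $e^{t_0^\top S}h\,\mu^n$ is consequently nonzero. By uniqueness of Laplace transforms, $\varphi$ is not identically zero on the interior of $D$. Its zero set there is Lebesgue-null, and the result follows. ∎

### B.3 Proof of Result 3

We first prove a lemma that is also used for Result 7. Its second step is a known fact about spaces of matrices of bounded rank (Flanders, 1962; de Seguins Pazzis, 2013, Lemma 3.1), whose short proof we include. Its third step resembles the minimal-rank argument of Meshulam and Šemrl (2004).

**Lemma 1.** *Suppose that Assumptions 3(i) and 3(ii) hold. Let $M$ be an integrable $J\times r$ matrix, and let $\gamma(w)$ and $\beta(w)$ be measurable $r$-vectors with $(TM^*)\gamma=(TM)\beta$ almost surely. Then $\gamma=B\beta$ almost surely for a constant matrix $B$.*

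*Proof. Step 1: the rank is almost surely maximal.* Form the $J\times2r$ matrix $H(y)=[M^*(y),-M(y)]$. Let $a_1,\ldots,a_m$ be a basis of the span of its entries, so that $H(y)=\sum_ia_i(y)H_i$ for constant matrices $H_i$. Define
$$H[x]=\sum_ix_iH_i\quad(x\in\mathbb R^m),\qquad x_w=\{Ta_i(w)\}_{i\le m},\qquad z_w=\begin{pmatrix}\gamma(w)\\ \beta(w)\end{pmatrix}.$$
Let $s=\max_x\operatorname{rank}H[x]$, so that $1\le s\le2r$. Some $s\times s$ minor of $H[x]$ is a nonzero homogeneous polynomial of degree $s$. By Assumption 3(i), there is a set $\Omega$ of probability one on which
$$\operatorname{rank}H[x_w]=s,\qquad H[x_w]z_w=0.$$

*Step 2: $\dim(Hz_w)\le2r-1$ for every $w\in\Omega$.* The $a_i$ are linearly independent, so $\dim(Hz_w)$ is the rank of the matrix $(H_1z_w,\ldots,H_mz_w)$. This is the dimension of $\{H[x]z_w:x\in\mathbb R^m\}$.

There is nothing to prove if $z_w=0$. Otherwise $s\le2r-1$. Choose a $2r\times s$ matrix $V$ such that $H[x_w]V$ has rank $s$. For any $x$ and any $\varepsilon\ne0$,
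$$H[x]z_w=\varepsilon^{-1}H[x_w+\varepsilon x]z_w.$$
All columns of $\big(H[x_w+\varepsilon x]V,\;H[x]z_w\big)$ thus lie in the column space of $H[x_w+\varepsilon x]$, and this matrix has rank at most $s$. Minors are continuous, so the same bound holds at $\varepsilon=0$. Hence $H[x]z_w$ lies in the $s$-dimensional column space of $H[x_w]V$ for every $x$.

*Step 3: elimination of $M$.* Choose $w_1,\ldots,w_k\in\Omega$, with $k\le r$, such that the $\beta(w_i)$ form a basis of the span of $\{\beta(w):w\in\Omega\}$. For $w\in\Omega$, write $\beta(w)=\sum_i\lambda_i\beta(w_i)$ and set $c=\gamma(w)-\sum_i\lambda_i\gamma(w_i)$. Then
$$M^*c=Hz_w-\sum_{i=1}^k\lambda_iHz_{w_i}.$$
Since $\dim(g+g')\le\dim g+\dim g'$, Step 2 gives
$$\dim(M^*c)\le(r+1)(2r-1)=2r^2+r-1.$$
Assumption 3(ii) forces $c=0$. Any matrix $B$ with $B\beta(w_i)=\gamma(w_i)$ for all $i$ therefore satisfies $\gamma=B\beta$ on $\Omega$. ∎

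*Part (a).* If $M\beta$ solves (4), then $(TM^*)\beta^*=(TM)\beta$. Lemma 1 gives $\beta^*=B\beta$. The entries of $\beta^*$ are linearly independent, so $B$ is invertible. A solution of smaller rank could be written with $\beta_r=0$, which is now impossible. Thus $r$ is the least rank of a solution, and all solutions of that rank give the same span. Equation (4) depends only on the observed law, so $r$ and the span are identified.

*Part (b).* By part (a), any solution $G\in\mathcal G_r$ satisfies $G^*-G=(M^*-MB^{-1})\beta^*$. Each entry has the form $\beta^{*\top}a$ and has conditional mean zero given $W$. Assumption 3(iii) gives $G=G^*$. Conversely, if $a$ violates Assumption 3(iii), then $(M^*+e_1a^\top)\beta^*$ is a different solution in $\mathcal G_r$.

*Part (c).* Let $g_\ell=\beta^{*\top}a_\ell$. The proof of Result 1 gives
$$E_0(g_\ell\mid W)=\frac{E\{A\ell(Y)\mid W\}}{\Pr(A=0\mid W)}.$$
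The span of $\beta^*$ is identified, so Assumption 3(iii) determines $g_\ell$. By (1), $E\{Ah(W,Y^0)\ell(Y^1)\}=E\{(1-A)h(W,Y)g_\ell(W,Y)\}$ for all bounded $h$ and $\ell$. These expectations determine the joint law among the treated. ∎

### B.4 Proof of Result 4

The construction uses the detailed balance equation of a birth and death chain. Its completeness rests on the following lemma.

**Lemma 2.** *Let $p,q\ge1$. Let $U_0,U_1,\ldots$ be linear forms in $u\in\mathbb R^p$, any $p$ of which are linearly independent. Let $V_0,V_1,\ldots$ be linear forms in $v\in\mathbb R^q$, any $q$ of which are linearly independent. Put $Q_y=\prod_{k<y}U_k/V_k$. If $\Phi$ is a nonzero homogeneous polynomial of degree $n\le p+q-1$, then $\Phi(Q_0,\ldots,Q_K)$ is a nonzero rational function of $(u,v)$.*

*Proof.* We use induction on $n$, for all $p$ and $q$ at once. The claim holds for $n\le1$ because the $Q_y$ are nonzero and have distinct degrees in $u$. Let $n\ge2$, so that $p\ge2$ or $q\ge2$. We may take $K$ to be the largest index that appears in $\Phi$. The case $K=0$ is immediate, so let $K\ge1$.

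Suppose that $q\ge2$. Write $\Phi=z_K^e\Psi(z_0,\ldots,z_{K-1})$ plus terms of lower degree in $z_K$, where $e\ge1$ and $\Psi\ne0$. Multiply $\Phi(Q_0,\ldots,Q_K)$ by $V_{K-1}^e$ and restrict $v$ to the hyperplane $V_{K-1}=0$. None of the remaining denominators vanishes identically there. Since $V_{K-1}Q_K=U_{K-1}Q_{K-1}$, the restriction equals
$$(U_{K-1}Q_{K-1})^e\,\Psi(Q_0,\ldots,Q_{K-1}).$$
Any $q-1$ of the forms $V_k$ with $k\ne K-1$ are linearly independent on the hyperplane. Also, $\Psi$ is homogeneous of degree $n-e\le p+(q-1)-1$. The induction hypothesis, applied after deleting index $K-1$ from both sequences, shows that the restriction is nonzero. Hence $\Phi(Q_0,\ldots,Q_K)\ne0$.

If $q=1$, then $p\ge2$. The ratios $Q_{K-y}/Q_K=\prod_{k<y}V_{K-1-k}/U_{K-1-k}$ have the same form as $Q_y$, with the roles of $u$ and $v$ exchanged. Since $\Phi$ is homogeneous, the preceding case applies. ∎

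*Construction.* Under $P_0$, let $W=(u,v)$ be uniform on $(0,1)^r\times(2,3)^r$. Put
$$f_k=\{1,(k+1)^{-1},\ldots,(k+1)^{-(r-1)}\}^\top\quad(k\ge0),\qquad f_{-1}=0.$$
Any $r$ of the vectors $f_k$ with $k\ge0$ are linearly independent, by the Vandermonde determinant. Let $U_k=f_k^\top u$ and $V_k=f_k^\top v$. Then $0<Q_y\le2^{-y}$, and we set
$$P_0(Y=y\mid W)=Q_y/Z,\qquad Z=\sum_{y\ge0}Q_y,\qquad y=0,1,\ldots$$
Define two laws as in Section A:
$$\text{Law I: }\ \omega^*=U_y,\ \ Y^1=Y^0+1;\qquad\quad\text{Law II: }\ \omega^*=V_{y-1},\ \ Y^1=Y^0.$$
Neither law has treated units with $Y=0$, and $U_yQ_y=V_yQ_{y+1}$ for every $y\ge0$. The observed laws therefore coincide. Both odds are bounded by $3r$, and Assumption 1 holds.

Let $L=(1,y,\ldots,y^{J-1})^\top$ with $J=2r^2+r$. Assumption 2 holds with
$$\text{Law I: }\ M^*=L(y+1)f_y^\top,\ \ \beta^*=u;\qquad\quad\text{Law II: }\ M^*=L(y)f_{y-1}^\top,\ \ \beta^*=v.$$
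For $c\ne0$, the number $f_y^\top c$ is nonzero for all but finitely many $y$. Hence $\dim(M^*c)=J$ under both laws, which is Assumption 3(ii).

*A fact about series.* Let $\phi_s(u,v)$, $s\ge0$, be rational functions, not all zero, with $\phi_s$ homogeneous of degree $s$ in $u$. If $\sum_s\phi_s$ converges absolutely almost everywhere on the box, then it is nonzero almost everywhere.

To see this, write $u=t\bar u$ with $\max_j\bar u_j=1$ and $0<t<1$. For almost every $(\bar u,v)$, the power series $\sum_st^s\phi_s(\bar u,v)$ has a nonzero coefficient and converges for almost every $t\in(0,1)$. It then converges on all of $(0,1)$ and has isolated zeros there. Fubini's theorem proves the fact.

*Weighted completeness.* We have $Z\,\beta^{*\top}Ta=\sum_yQ_y\,\beta^{*\top}a(y)$. Under either law, the terms are homogeneous in $u$ with distinct degrees. If the sum vanishes almost everywhere, the fact above shows that every term is zero. Thus $a=0$, and Assumption 3(iii) holds.

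*Strong completeness.* Let $n=2r-1$, and take the nonzero symmetric function $h$ in (9). Then
$$Z^nF(Ta_1,\ldots,Ta_m)=\sum_{s\ge0}\ \sum_{y_1+\cdots+y_n=s}h(y_1,\ldots,y_n)\,Q_{y_1}\cdots Q_{y_n}.$$
The series converges absolutely almost everywhere because the $a_i$ are integrable. The inner sum is homogeneous of degree $s$ in $u$. Since $h$ is symmetric and nonzero, at least one inner sum is a nonzero homogeneous polynomial of degree $n$ evaluated at $(Q_0,\ldots,Q_s)$. Lemma 2 with $p=q=r$ shows that it is a nonzero rational function. The series is therefore nonzero almost everywhere. ∎

### B.5 Proof of Result 5 and (6)

*Part (a).* Since $\beta^*TM_1^*=R_1>0$, both factors are almost surely nonzero, and
$$TM^*/TM_1^*=E\{L(Y)\mid W,A=1\}.$$
We prove the following statement for an integrable $J$-vector $M$:
$$TM(W)\text{ is almost surely a multiple of }TM^*(W)\ \Longrightarrow\ M=cM^*\text{ for a constant }c. \tag{10}$$

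Choose a basis $a=(a_1,\ldots,a_m)$ of the span of the entries of $M$ and $M^*$. Write $M_j=\lambda_j(a)$ and $M_j^*=\lambda_j^*(a)$ for linear forms $\lambda_j$ and $\lambda_j^*$. The quadratic form $\lambda_j\lambda_1^*-\lambda_j^*\lambda_1$ vanishes almost surely at $Ta(W)$. Completeness of order two gives the polynomial identity
$$\lambda_j\lambda_1^*=\lambda_j^*\lambda_1\qquad\text{for every }j.$$
Because $TM^*/TM_1^*$ is not constant, some $\lambda_j^*$ is not a multiple of the nonzero form $\lambda_1^*$. Unique factorization gives $\lambda_1=c\lambda_1^*$. Cancelling $\lambda_1^*$ in each identity proves (10).

If $M\beta$ solves (4), then $\beta\ne0$ almost surely, so (10) applies. It follows that $M=cM^*$ and $c\beta=\beta^*$. Hence $M\beta=G^*$.

*Part (b).* Let $g$ be positive and bounded. Keep the observed law, and put $Y^1=0$ for untreated units. For treated units, draw $Y^0$ from $g(y)P_0(dy\mid W)/Tg(W)$, independently of $Y^1$ given $W$. The odds are then $g(y)R_1(w)/Tg(w)$. The conditional mean of $L(Y^1)$ in the treated is constant, so Assumptions 1 and 2 hold with $r=1$. Moreover,
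$$E(Y^0\mid A=1)=E\left[E_0(Y\mid W)+\frac{\operatorname{Cov}_0\{Y,g(Y)\mid W\}}{Tg(W)}\,\Big|\,A=1\right].$$
A strictly increasing $g$ gives a larger value than $g=1$, unless $Y$ is a function of $W$ under $P_0$. In that case $(T1_S)(T1_{S^c})=0$ for a set $S$ with $0<P_0(Y\in S)<1$, contrary to completeness of order two.

*Formula (6).* Equation (5) is equivalent to
$$m_1+(\alpha-1)m_0m_1=q_0+(\alpha q_1-q_0)m_0.$$
Taking determinants with the columns $1$ and $m_0$ gives the formula for $\alpha$, provided that its denominator is nonzero. If the denominator were zero, then $m_0m_1=c+dm_0$ at three distinct values of $m_0$. Hence
$$x\{q_0+(\alpha q_1-q_0)x\}=(c+dx)\{1+(\alpha-1)x\}$$
would hold for all $x$. Comparing coefficients gives $c=0$ and $q_0=d=q_1$, a contradiction. The formula for $\psi^*$ follows from Bayes' rule. ∎

### B.6 Proof of Result 6

Let $\Delta_N$ be the sum, over $S\in\mathcal P_N$ and $S'\in\mathcal Q_N$, of the norms of the differences between the empirical and population means of
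$$1_S(W)1_{S'}(Y)\,\{1-A,\ (1-A)Y,\ A\,L(Y)^\top\}.$$
The Cauchy–Schwarz inequality gives $E\Delta_N=O\{(|\mathcal P_N||\mathcal Q_N|/N)^{1/2}\}\to0$. Uniformly over the candidates $G$, the criterion and $\mathbb P_N\{(1-A)YG_1\}$ differ from their population versions by $O(\Delta_N)$.

Every subsequence has a further subsequence along which $\Delta_N\to0$ almost surely. Fix a sample path on which this holds and on which $\mathbb P_NA$ and $\mathbb P_N(AY)$ converge to their means. It suffices to show that $E_0(Y\widetilde G_1)\to E_0(YG_1^*)$ along this path.

The cell averages of $M^*$ and $\beta^*$ under the marginals of $P_0$ define candidates $G_N$. By martingale convergence and boundedness, $G_N\to G^*$ in $L_1(P_0)$. By Result 1, the population criterion at $G_N$ is at most $E_0\|G_N-G^*\|$. The population criterion at $\widetilde G$ therefore tends to zero. As the partitions are nested,
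$$E_0\{1_S(W)(\widetilde G-G^*)\}\to0\qquad\text{for every }S\in\textstyle\bigcup_N\mathcal P_N. \tag{11}$$

Every subsequence has a further one along which the bounded factors of $\widetilde G$ converge weak-star, in the $L_\infty$ spaces of the two marginals, to some $M$ and $\beta$. Under the product of the marginals, $\int h\widetilde G\to\int hM\beta$ whenever $h(w,y)=h_1(w)h_2(y)$ with integrable factors. By density and boundedness, this extends to every integrable $h$. Absolute continuity then gives
$$E_0(h\widetilde G)\to E_0(hM\beta)\qquad\text{for every }h\in L_1(P_0).$$
By (11), and because the cells generate the Borel $\sigma$-field, $M\beta$ solves (4). Result 3 or Result 5 gives $M\beta=G^*$. Taking $h=Y$ shows that every limit point of $E_0(Y\widetilde G_1)$ equals $E_0(YG_1^*)$. ∎

### B.7 Proof of Result 7

*Part (a).* By (2) and (4), the left side of (8) equals
$$-E\big[(1-A)(Ye_1-b)^\top(M\beta-G^*)\big].$$
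Substitute $Ye_1-b=\rho-(b-b^*)$. In the term containing $\rho$, use
$$M\beta-G^*=(M-M^*)\beta^*+M^*(\beta-\beta^*)+(M-M^*)(\beta-\beta^*).$$
The first two summands contribute zero by the two equations in (7). This proves (8).

*Part (b).* We first note that, for a $J\times r$ matrix $D(y)$ and a measurable $r$-vector $\gamma(w)$,
$$(TD)\beta^*=(TM^*)\gamma\quad\Longrightarrow\quad D\beta^*=M^*\gamma. \tag{12}$$
Under Assumption 3, Lemma 1 gives $\gamma=B\beta^*$, and Assumption 3(iii) applies to the entries of $(D-M^*B)\beta^*$. Under the conditions of Result 5(a), statement (10) gives $D=cM^*$ and hence $\gamma=c\beta^*$.

Let $\Pi(w)$ be the orthogonal projection onto the orthogonal complement of the columns of $TM^*(w)$. The bounded function
$$b_0=TM^*\{(TM^*)^\top TM^*\}^{-1}E_0\{YM^*(Y)^\top e_1\mid W\}$$
solves the second equation in (7). On the finite-dimensional space of matrices $D(y)$, define
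$$\Lambda(D)=E_0\{(D\beta^*)^\top(Ye_1-b_0)\},\qquad 
\langle D,D'\rangle=E_0\big[\{(TD)\beta^*\}^\top\Pi\,(TD')\beta^*\big].$$
The bilinear form is symmetric and positive semidefinite.

If $\langle D,D\rangle=0$, then $(TD)\beta^*=(TM^*)\gamma$ for a bounded $\gamma$. By (12),
$$\Lambda(D)=E_0\{\gamma^\top M^{*\top}(Ye_1-b_0)\}=0.$$
Thus $\Lambda$ vanishes on the null space of the form, and there is a $D^\circ$ with $\Lambda(D)=\langle D,D^\circ\rangle$ for all $D$.

Set $b^*=b_0+\Pi(TD^\circ)\beta^*$, which is bounded. It solves the second equation in (7) because $(TM^*)^\top\Pi=0$. It also satisfies $E_0\{(D\beta^*)^\top\rho\}=\Lambda(D)-\langle D,D^\circ\rangle=0$ for every $D$, which is the first equation. ∎

### B.8 Proof of Result 8

Write $\zeta^*=\zeta(O;M^*,\beta^*,b^*)$. Since $\omega^*$ is bounded, convergence of $\widehat b$ in $L_2(P_0)$ implies $L_2$ convergence among the treated. Boundedness then gives $\|\widehat\zeta-\zeta^*\|_{L_2}=o_P(1)$.

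Condition on the observations outside a fold. The average of $\widehat\zeta-\zeta^*$ over that fold has variance $o_P(N^{-1})$. By (8) and the Cauchy–Schwarz inequality, its mean is $o_P(N^{-1/2})$. Chebyshev's inequality, applied to each fold, yields
$$\sqrt N(\widehat\psi-\psi^*)=\frac{\sqrt N\,\mathbb P_N(\zeta^*-A\psi^*)}{\mathbb P_NA}+o_P(1).$$
The central limit theorem gives the stated limit. By the conditional Markov inequality and consistency of $\widehat\psi$, the empirical $L_2$ distance between $\widehat\zeta-A\widehat\psi$ and $\zeta^*-A\psi^*$ is $o_P(1)$. The law of large numbers then gives consistency of the variance estimator. ∎

## References

Brešar, M. and Šemrl, P. (1999). On locally linearly dependent operators and derivations. *Transactions of the American Mathematical Society*, 351.

Canay, I. A., Santos, A. and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81.

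Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21.

de Seguins Pazzis, C. (2013). Local linear dependence seen through duality I. arXiv:1306.1845.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37.

Ghassami, A., Zhang, Y., Shpitser, I. and Tchetgen Tchetgen, E. (2023). Partial identification of causal effects using proxy variables. arXiv:2304.04374.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17.

Hirano, K., Imbens, G. W., Ridder, G. and Rubin, D. B. (2001). Combining panel data sets with attrition and refreshment samples. *Econometrica*, 69.

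Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics*, 30.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. *Journal of the Royal Statistical Society, Series B*, 85.

Liu, Z., Ye, T., Sun, B., Schooling, M. and Tchetgen Tchetgen, E. (2023). Mendelian randomization mixed-scale treatment effect robust identification and estimation for causal inference. *Biometrics*, 79. arXiv:2009.14484.

Mandelbaum, A. and Rüschendorf, L. (1987). Complete and symmetrically complete families of distributions. *Annals of Statistics*, 15.

Meshulam, R. and Šemrl, P. (2004). Locally linearly dependent operators and reflexivity of operator spaces. *Linear Algebra and its Applications*, 383.

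Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105.

Park, C., Richardson, D. B. and Tchetgen Tchetgen, E. J. (2024). Single proxy control. *Biometrics*, 80. arXiv:2302.06054.

Tchetgen Tchetgen, E. (2014). The control outcome calibration approach for causal inference with unobserved confounding. *American Journal of Epidemiology*, 179.

Vollmer, S., Pfister, N. and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.

Wu, P. and Mao, X. (2025). The promises of multiple experiments: Identifying joint distribution of potential outcomes. arXiv:2504.20470.

Xu, L. and Gretton, A. (2023). Kernel single proxy control for deterministic confounding. arXiv:2308.04585.
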